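\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\jen}{Jen}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\erf}{erf}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\Endproof}{\hfill$\blacksquare$\par\medskip}

\title{Local and Rate-Optimal Derandomization of PAC-Bayes Bounds}
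\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the risk of deterministic predictors under smooth, possibly non-convex losses. Lemire Paquin, Chaib-Draa and Gigu\`ere recently derandomized PAC-Bayes bounds in this setting, at a cost involving Jacobians and Hessians majorized over a whole parameter ball. We show that, at order $n^{-1/2}$, it suffices to measure flatness on the training sample and around the learned weights. The proof applies PAC-Bayes to the Jensen gap at all noise levels at once. For bounded losses we also determine the optimal worst-case rate. If the Jensen gap at every noise level $s$ is at most $s^2B$, then the predictor $w$ satisfies the optimistic bound of a class of VC dimension $1+B\|w\|^2$, with optimal logarithmic factors. This extends the tight margin bound for halfspaces to non-linear predictors. For Euclidean linear classes, it reduces the factor $\ln^3 n$ of Srebro, Sridharan and Tewari to one logarithm. Counterexamples show that the Hessian must enter the local bound through its trace, and that a lower-order worst-case term is necessary.
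\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A flatness measure is meant to describe the loss surface near the weights that training has produced. PAC-Bayes bounds are local in this sense, but they certify a randomly perturbed predictor. \citet{lcg} showed that the price of removing the perturbation is the generalization gap of the Jensen gap, and bounded this price through Rademacher complexity. Their flatness terms involve matrices that dominate the Jacobian and Hessian forms at every point of a parameter ball. These terms take the same value at flat and at sharp minima in the ball. The authors' experiments use values observed during training instead, a substitution they describe as uncertified, and their conclusion asks for sharper, localized bounds.

We give two such bounds. Both start by writing the Jensen gap as an integral of Gibbs averages over smaller noise levels. The first bound is local in the weights. The second adapts to the empirical risk and is optimal up to an absolute constant. In detail, we prove the following.

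\begin{enumerate}
\item For unbounded losses, Theorem~\ref{thm:local} replaces the global flatness terms of \citet[Theorem~3.7]{lcg} by an empirical average around the learned weights. It needs no parameter ball and no majorizing matrices, and its constants are explicit. Quantities that are worst-case over the data appear only at order $(\ln n)/n$.

\item For bounded losses, Theorem~\ref{thm:optimal} shows that a uniform bound on the Jensen gap suffices by itself, with no Jacobian or Hessian term. The rate goes from $n^{-1/2}$ to $(\ln n)/n$ as the empirical risk decreases. Proposition~\ref{prop:tight} gives the matching lower bound.

\item For linear predictors, Corollary~\ref{cor:linear} improves the logarithmic factors of \citet{sst} to the optimal ones and removes the input dimension from \citet[Theorem~4.1]{lcg}. Corollary~\ref{cor:nets} covers smooth networks.

\item For SHEL networks, the new flatness term is smaller than the earlier one by an unbounded factor, even at the worst point of the ball (Proposition~\ref{prop:shel}). It is not smaller for every class, because it involves traces of Hessians instead of Frobenius norms. Proposition~\ref{prop:necessary} shows that the local bound would be false with Frobenius norms.
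\end{enumerate}

\paragraph{Structure of the paper.}
Section~\ref{sec:related} explains the method and reviews earlier work. Sections~\ref{sec:unbounded}--\ref{sec:special} contain the generalization bounds. Their proofs call on two estimates that are established afterwards, in Sections~\ref{sec:jensen} and~\ref{sec:rad}. Section~\ref{sec:compare} contains the lower bounds and the SHEL comparison.

\section{Motivation and relation to earlier derandomization methods}
\label{sec:related}

Let $S=(\xi_1,\dots,\xi_n)\sim D^n$, with $\xi_i=(x_i,y_i)$ and $n\ge2$. For a score map $h_w:X\to\R^C$ with $w\in\R^m$, put $f(w,\xi):=L(h_w(x),y)$. All functions are jointly measurable. We write $g_D(w)$ and $g_S(w)$ for the population and sample means of a function $g(w,\cdot)$, and $L_D(w)$, $L_S(w)$ for those of $f$. The Jacobian of $w\mapsto h_w(x_i)$ is $J_i(w)$, and the Hessian of its $k$-th coordinate is $H_{i,k}(w)$. The letter $c$ denotes positive absolute constants that may change at each occurrence.

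With $u\sim\mathcal N(0,I_m)$, define
\[
Q_{w,s}:=\mathcal N(w,s^2I_m),\qquad P_tg(w):=\E_u\,g(w+\sqrt t\,u),\qquad
\jen_s(w,\xi):=f(w,\xi)-P_{s^2}f(w,\xi).
\]
Suppose that $L$ is $\ell$-Lipschitz and $\beta$-smooth, that $L(0,y)$ is constant, that $\|h_w(x)\|\le a(w)$, and that $|\jen_\sigma|\le\sigma^2B$ on $\Theta=\{\|w\|\le R\}$. For a prior $\pi$ and $\lambda>0$, Theorem~3.7 of \citet{lcg} gives, with probability at least $1-\delta$ and for all $w\in\Theta$,
\begin{equation}\label{eq:source}
L_D(w)\le L_S(w)+\frac{2cR\sigma}{\sqrt n}\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}}
+8\sigma^2B\sqrt{\frac{2\ln(8/\delta)}n}+T_\lambda,
\end{equation}
where $\lambda T_\lambda=\KL(Q_{w,\sigma}\|\pi)+\ln\big(\frac2\delta\E_{v\sim\pi}e^{\lambda^2\ell^2a(v)^2/(2n)}\big)$. Here $J_{S,\sigma}=\frac1n\sum_iA_{i,\sigma}\tr G_i$, with
\begin{equation}\label{eq:majorant}
G_i\succeq J_i(w)^\top J_i(w)\ \text{ for all }w\in\Theta,\qquad
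A_{i,\sigma}=\sup_{w\in\Theta}\int_0^1\E_u\|J_i(w+t\sigma u)u\|^2dt.
\end{equation}
The term $H_{S,\sigma}$ is the mean trace of similar majorants built from the Hessians.

Our starting point is the heat equation. Let $g$ have a locally Lipschitz gradient. We let $\Delta g$ be the trace of its Hessian where this exists, which is almost everywhere, and $0$ elsewhere. This is also the distributional Laplacian. If $g$ and $\Delta g$ are polynomially bounded, then $\partial_tP_tg=\frac12P_t\Delta g$, and so
\begin{equation}\label{eq:heat}
g(w)-P_{\sigma^2}g(w)=-\int_0^\sigma s\,\E_{v\sim Q_{w,s}}[\Delta g(v)]\,ds.
\end{equation}
The integrand is a Gibbs average. With the prior $Q_{0,s}$, its generalization gap is of order $\|w\|/(s\sqrt n)$. The weight $s$ cancels the singularity at $s=0$, so PAC-Bayes can control the Jensen gap itself, with no supremum over a ball.

The closest earlier use of \eqref{eq:heat} is by \citet{nakakita}, for logistic regression. That work applies PAC-Bayes at a single noise level and treats the remainder by Rademacher complexity. Chained PAC-Bayes and mutual information bounds are due to \citet{ab} and \citet{aav}, and \citet{ztl} chain along Gaussian perturbations. \citet{zlj} bound the risk by $(1+\epsilon)(L_S+\sqrt{\alpha R^2/n})$ plus a remainder, where $\alpha$ is the worst-case Hessian trace. Their argument uses a Lipschitz Hessian and a dimension-dependent covering. The empirical gradient bounds of \citet{haddouche} mainly concern Gibbs predictors. \citet{nk} and \citet{wm} obtain data-dependent bounds for deterministic networks through margins and layerwise quantities.

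For non-negative smooth losses of a scalar prediction, the standard optimistic rate is that of \citet{sst}. It applies to arbitrary classes and carries a factor $\ln^3n$. For halfspaces with a margin, \citet{ls} obtained the optimal logarithms, matching a lower bound of \citet{gkl}. Their proof uses random projections and contraction, and relies on linearity. To avoid losing a logarithm when summing over noise levels, we use two independent noisy copies of the weights. The idea that all scales share a single budget $\|w\|^2$ has precedents in chaining for uniformly convex sets \citep{vh} and in converses for Gaussian broadcasting \citep{rfz}. See also \citet{zadik} for a recent use of the Gaussian channel to study suprema.

\section{Local generalization bounds for unbounded loss functions}
\label{sec:unbounded}

In this section, $z\mapsto L(z,y)$ is $\ell$-Lipschitz and $\beta$-smooth, and $w\mapsto h_w(x)$ is twice continuously differentiable. Hence $f(\cdot,\xi)$ has a locally Lipschitz gradient. We write $\var_S g(v):=\frac1n\sum_i(g(v,\xi_i)-g_S(v))^2$.

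\begin{de}[Local empirical quantities]
For $w\in\R^m$ and $\sigma>0$, let
\[
\kappa_{S,\sigma}(w)^2:=\frac1n\sum_{i=1}^n\int_0^1\E_u\big[\Delta f(w+t\sigma u,\xi_i)^2\big]dt,
\qquad
\sd_{S,\sigma}(w)^2:=\E_u\var_Sf(w+\sigma u).
\]
\end{de}

The next lemma relates $\kappa_{S,\sigma}$ to label-free derivatives of the score map.

\begin{lem}\label{lem:laplacian}
We have $|\Delta f(w,\xi)|\le\beta\|\nabla_wh_w(x)\|_F^2+\ell\|\Delta_wh_w(x)\|$. Consequently,
\[
\kappa_{S,\sigma}(w)^2\le2\big(\beta^2J^{\rm loc}(w)+\ell^2H^{\rm loc}(w)\big),
\]
where
\begin{align*}
J^{\rm loc}(w)&:=\frac1n\sum_{i=1}^n\int_0^1\E_u\|J_i(w+t\sigma u)\|_F^4\,dt,\\
H^{\rm loc}(w)&:=\frac1n\sum_{i=1}^n\sum_{k=1}^C\int_0^1\E_u\big(\tr H_{i,k}(w+t\sigma u)\big)^2dt.
\end{align*}
\end{lem}

\Proof Fix $\xi$ and a point $w$ where the Hessian exists, and let $p=\nabla_zL(h_w(x),y)$. The function $\phi(v)=f(v,\xi)-f(w,\xi)-\langle p,h_v(x)-h_w(x)\rangle$ satisfies $|\phi(v)|\le\frac\beta2\|h_v(x)-h_w(x)\|^2$. Thus $|\partial_j^2\phi(w)|\le\beta\|\partial_jh_w(x)\|^2$. Sum over $j$ and use $\|p\|\le\ell$. \Endproof

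\begin{thm}[Local derandomized bound]\label{thm:local}
Fix $\sigma>0$ and $\delta\in(0,1)$, and let $L(0,y)$ be independent of $y$. Let $a,B:\R^m\to(0,\infty)$ be polynomially bounded functions such that, for all $v$, all $\xi$ and all $0<s\le\sigma$,
\[
\|h_v(x)\|\le a(v),\qquad|\jen_s(v,\xi)|\le s^2B(v).
\]
Put $\bar a(w)^2:=\E_ua(w+\sigma u)^2$, $\bar B(w)^2:=\sup_{0<s\le\sigma}\E_uB(w+su)^2$ and
\[
\Gamma=\Gamma(w):=\frac{\|w\|^2/\sigma^2+2\ln(6/\delta)+4}{n-1}.
\]
With probability at least $1-\delta$, every $w\in\R^m$ satisfies
\[
L_D(w)\le L_S(w)+\big(\sd_{S,\sigma}(w)+\sigma^2\kappa_{S,\sigma}(w)\big)\sqrt{2\Gamma}
+5\ell\,\bar a(w)\,\Gamma+7\sigma^2\bar B(w)\,\Gamma\ln\Big(e+\frac1\Gamma\Big).
\]
\end{thm}

\Proof We may assume $L(0,y)=0$, so that $|f|\le\ell a$. As in \citet[Theorem~3.3]{lcg}, write
\[
L_D(w)-L_S(w)=\E_u(L_D-L_S)(w+\sigma u)+\Omega(w),\qquad\Omega:=(\jen_\sigma)_D-(\jen_\sigma)_S.
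\]
Apply Lemma~\ref{lem:bernstein} with $g=f$, $b=\ell a$ and $s=\sigma$. By Markov's inequality, $Z_\sigma\le6/\delta$ with probability at least $1-\delta/2$. On this event, the first term is at most $\sd_{S,\sigma}(w)\sqrt{2\Gamma}+5\ell\bar a(w)\Gamma$ for all $w$. Proposition~\ref{prop:jensen} bounds $\Omega$ outside another event of probability $\delta/2$. \Endproof

\begin{rem}[Comparison with \eqref{eq:source}]
We assume the Jensen gap bound at all centers and all $s\le\sigma$, but we let $B$ grow with the weights. For smooth feedforward networks, Theorems~6.5 and~6.6 of \citet{lcg} supply such a bound. Proposition~\ref{prop:dropin} gives a variant that needs only their single-scale hypothesis.

In the flatness term, $R$ becomes $\|w\|$ and the majorants become averages around $w$. The term in $B$ drops from order $n^{-1/2}$ to order $(\ln n)/n$.

For the remaining terms, take $\pi=Q_{0,\sigma}$. Clearly $\lambda T_\lambda\ge\|w\|^2/(2\sigma^2)+\ln(2/\delta)$, and the Donsker--Varadhan inequality gives $T_\lambda\ge\lambda\ell^2\bar a(w)^2/(2n)$. Multiplying these, $T_\lambda\ge c\,\ell\bar a(w)\sqrt\Gamma$ for every $\lambda$. Our terms in $\sd_{S,\sigma}$ and $\bar a$ are therefore at most $cT_\lambda$ when $\Gamma\le1$. At leading order, they replace the envelope $\ell\bar a$ by the empirical standard deviation of the loss.

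When both sets of hypotheses hold, a union bound allows one to use the smaller of the two bounds on $\Omega$.
\end{rem}

\section{Optimal generalization bounds for bounded loss functions}
\label{sec:bounded}

For bounded losses, the Jensen gap constant determines the worst-case rate. The next theorem makes no separate assumption on $L$ or $h_w$. We use the convention $0\ln(e/0)=0$.

\begin{thm}[Optimistic rate]\label{thm:optimal}
Let $f$ take values in $[0,1]$ and be continuous in $w$. Assume that, for some constant $B>0$,
\[
|\jen_s(w,\xi)|\le s^2B\qquad\text{for all }w\in\R^m,\text{ all }\xi\text{ and all }s>0.
\]
Put $\nu=\nu(w):=1+B\|w\|^2$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\R^m$ satisfies
\begin{equation}\label{eq:optimal}
L_D(w)\le L_S(w)+c\sqrt{L_S(w)\,\frac{\nu\ln(e/L_S(w))+\ln(1/\delta)}n}+c\,\frac{\nu\ln(e+n/\nu)+\ln(1/\delta)}n.
\end{equation}
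In particular,
\begin{equation}\label{eq:slow}
L_D(w)\le L_S(w)+c\sqrt{\frac{\nu+\ln(1/\delta)}n}.
\end{equation}
\end{thm}

\Proof For $\mathcal A\subseteq\R^m$ and independent uniform signs $\varepsilon_i$, let
\[
\Rad_S(\mathcal A):=\frac1n\E_\varepsilon\sup_{w\in\mathcal A}\sum_{i=1}^n\varepsilon_if(w,\xi_i).
\]
Fix $R>0$ and $r\in(0,1]$ such that $\mathcal A=\{w:\|w\|\le R,\ L_D(w)\le r\}$ is nonempty. Put $\Rad=\E\,\Rad_S(\mathcal A)$, $\hat r=\sup_{\mathcal A}L_S$ and $\alpha=BR^2\ln(e/r)/n$. Symmetrization gives $\E\hat r\le r+2\Rad$. Proposition~\ref{prop:localrad} at level $\max(r,\hat r)$ gives $\Rad_S(\mathcal A)\le c\sqrt{\alpha(r+\hat r)}$. Hence $\Rad\le c\sqrt{\alpha(r+\Rad)}$, and so $\Rad\le c(\sqrt{\alpha r}+\alpha)$.

The functions $f(w,\cdot)$ with $w\in\mathcal A$ have range in $[0,1]$ and variance at most $r$. For such a class, \citet[Theorem~2.1]{bbm} state that, with probability at least $1-e^{-t}$,
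\[
\sup_{\mathcal A}(L_D-L_S)\le4\Rad+\sqrt{2rt/n}+4t/(3n).
\]
Apply this for all integers $i,j\ge0$, with $BR^2=2^i$, $r=2^{-j}$ and $t=\ln(2^{i+j+2}/\delta)$. The failure probabilities sum to $\delta$, and $t\le\ln(1/\delta)+cn\alpha$.

Now fix $w$. We may assume $L_D(w)>L_S(w)+\nu/n$, since otherwise \eqref{eq:optimal} is immediate. Choose $i,j$ with $\nu\le2^i<2\nu$ and $L_D\le2^{-j}<2L_D$. Then
\[
L_D-L_S\le c\big(\sqrt{L_D\,\Gamma_0}+\Gamma_0\big),\qquad\Gamma_0:=\frac{\nu\ln(e/L_D)+\ln(1/\delta)}n.
\]
Solving this quadratic inequality in $\sqrt{L_D}$ gives $L_D\le L_S+c\sqrt{L_S\Gamma_0}+c\Gamma_0$. Since $\ln(e/L_D)$ is at most both $\ln(e/L_S)$ and $\ln(en/\nu)$, we obtain \eqref{eq:optimal}.

Finally, \eqref{eq:slow} is trivial if its radicand exceeds $1$. Otherwise it follows from $t\ln(e/t)\le1$ and $t\ln(e+1/t)\le c\sqrt t$ on $(0,1]$. \Endproof

\begin{rem}
For linear predictors with $\|x\|\le M$ and a $\beta$-smooth loss in $[0,1]$, one can take $B=\beta CM^2/2$. For every $\sigma$, the complexity terms of \citet[Theorem~5.2]{lcg} add up to at least $c\sqrt{(B\|w\|^2+\ln(2n/\delta))/n}$. Thus \eqref{eq:slow} implies that theorem up to a constant, and \eqref{eq:optimal} improves its rate to $(\ln n)/n$ at interpolating predictors.
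\end{rem}

\section{Specialization to linear predictors and smooth networks}
\label{sec:special}

In the linear case, a smooth truncation extends Theorem~\ref{thm:optimal} to unbounded losses.

\begin{coro}[Linear predictors]\label{cor:linear}
Let $h_W(x)=Wx$ with $W\in\R^{C\times d}$ and $\|x\|\le M$. Let $L$ be $\beta$-smooth with $|\Delta_zL|\le\tau$. One can always take $\tau=\beta C$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Suppose that $L\ge0$, fix $A>0$, and put $\nu_A:=A+(\tau+\beta)M^2\|W\|_F^2$. Every $W$ with $\sup_{x,y}L(Wx,y)\le A$ satisfies
\[
L_D\le L_S+c\sqrt{L_S\,\frac{\nu_A\ln(eA/L_S)+A\ln(1/\delta)}n}+c\,\frac{\nu_A\ln(e+nA/\nu_A)+A\ln(1/\delta)}n.
\]
\item[(ii)] Suppose that $L$ is $\ell$-Lipschitz and that $L(0,y)$ is independent of $y$, and fix $R>0$. Every $W$ with $\|W\|_F\le R$ satisfies
\[
L_D\le L_S+c\,\ell RM\sqrt{\frac{\tau RM/\ell+\ln(e/\delta)}n}.
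\]
\end{enumerate}
\end{coro}

\Proof Let $\theta$ be a fixed smooth function with values in $[0,1]$ and bounded derivatives, and let $\widetilde L=\theta(L/A)$. Almost everywhere,
\[
\Delta_z\widetilde L=\theta'(L/A)\,\Delta_zL/A+\theta''(L/A)\,\|\nabla_zL\|^2/A^2.
\]
Under $Q_{W,s}$, the score has law $\mathcal N(Wx,s^2\|x\|^2I_C)$. By \eqref{eq:heat} in $\R^C$, Theorem~\ref{thm:optimal} applies to $\widetilde L$ with any $B\ge\frac12M^2\sup|\Delta_z\widetilde L|$.

For (i), take $\theta(t)=t/2$ on $[0,1]$ and $\theta$ constant on $[2,\infty)$. A non-negative $\beta$-smooth function satisfies $\|\nabla L\|^2\le2\beta L$, so we may take $B=c(\tau+\beta)M^2/A$. Multiply \eqref{eq:optimal} by $2A$.

For (ii), assume $L(0,y)=0$, and take $A=\ell RM$ and $\theta(t)=\frac12+\frac t4$ on $[-1,1]$. Then we may take $BR^2=c(\tau RM/\ell+1)$. Multiply \eqref{eq:slow} by $4A$. \Endproof

\begin{rem}
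Take $C=1$ and a ball with $\beta R^2M^2\ge A$. Theorem~1 of \citet{sst} has the form of (i), with $\beta R^2M^2\ln^3n$ in both terms. Part (i) has one logarithm in each term, and neither can be reduced (Proposition~\ref{prop:tight}).

For the cross-entropy loss, $\tau$ and $\beta$ are at most $1$. The number of classes then enters (i) only through $A=\ln C+\sqrt2RM$, and does not enter (ii).

At $\|W\|_F=R$ and for every $\sigma$, the complexity terms of \citet[Theorem~4.1]{lcg} are at least $c(Cd)^{1/4}$ times the one in (ii). This follows from the inequality of arithmetic and geometric means, pairing their term in $1/\sigma$ with each of their terms linear in $\sigma$.
\end{rem}

For networks, derivative bounds usually hold only on a bounded set of weights. The next result shows that this is enough.

\begin{coro}[Smooth networks]\label{cor:nets}
Let $\|\cdot\|_*$ be a norm on $\R^m$ and $G:=\E\|u\|_*$. Let $\Theta\subseteq\R^m$ be nonempty, and let $\rho(v):=\inf_{w\in\Theta}\|v-w\|_*$. Let $L$ be $[0,1]$-valued, $\ell$-Lipschitz and $\beta$-smooth, and let $h_w$ be twice continuously differentiable in $w$. Assume that
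\[
\beta\|\nabla_vh_v(x)\|_F^2+\ell\|\Delta_vh_v(x)\|\le\Lambda\qquad\text{for all }x\text{ and all }v\text{ with }\rho(v)<1.
\]
Then, with probability at least $1-\delta$, \eqref{eq:optimal} holds for all $w\in\Theta$ with $B=c(\Lambda+G^2)$.
\end{coro}

\Proof Let $s=1/(4G)$ and $\tilde\rho=P_{s^2}\rho$, so that $|\tilde\rho-\rho|\le1/4$. Almost everywhere, $|\langle\nabla\rho,z\rangle|\le\|z\|_*$ for all $z$. Averaging over a Gaussian $z$ gives $\|\nabla\rho\|\le\sqrt{\pi/2}\,G$, and the same bound follows for $\nabla\tilde\rho$. Gaussian integration by parts gives
\[
|\Delta\tilde\rho(v)|=s^{-1}|\E\langle\nabla\rho(v+su),u\rangle|\le4G^2.
\]
Let $\theta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. The function $\tilde f=\theta(\tilde\rho)f$ equals $f$ on $\Theta$ and vanishes where $\rho>3/4$. Where $\rho<1$, we have $|\Delta f|\le\Lambda$ by Lemma~\ref{lem:laplacian}, and $\|\nabla f\|^2\le2\Lambda$ because $\|\nabla L\|^2\le2\beta$. Hence $|\Delta\tilde f|\le c(\Lambda+G^2)$. By \eqref{eq:heat}, Theorem~\ref{thm:optimal} applies to $\tilde f$. \Endproof

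For example, if $\|\cdot\|_*$ is the largest spectral norm of the layers $W_t\in\R^{d_t\times d_{t-1}}$, then $G\le\sum_t(\sqrt{d_t}+\sqrt{d_{t-1}})$.

\section{Generalization bound for the Jensen gap from PAC-Bayes at all scales}
\label{sec:jensen}

We need a PAC-Bayes empirical Bernstein inequality, in the spirit of \citet{ts}, that allows a weight-dependent range and can be integrated over noise levels.

\begin{lem}\label{lem:bernstein}
Let $|g(v,\xi)|\le b(v)$, where $b>0$ is polynomially bounded. There are random variables $Z_s\ge1$, jointly measurable in $(s,S)$ and with $\E Z_s\le3$, such that for every $S$, $w$ and $s>0$,
\[
\E_u(g_D-g_S)(w+su)\le\sqrt{\frac{2\,\Xi_s\,\E_u\var_Sg(w+su)}{n-1}}+\frac{14\,\Xi_s\sqrt{\E_ub(w+su)^2}}{3(n-1)},
\]
where $\Xi_s:=\|w\|^2/s^2+2\ln Z_s+4$.
\end{lem}

\Proof Rescaled to the range $[-b(v),b(v)]$, Theorem~4 of \citet{mp} states that for fixed $v$ and $t>0$, with probability at least $1-2e^{-t}$,
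\begin{equation}\label{eq:mp}
g_D(v)-g_S(v)\le\sqrt{\frac{2t\var_Sg(v)}{n-1}}+\frac{14\,t\,b(v)}{3(n-1)}.
\end{equation}
Let $\zeta(v)\in[0,n]$ be the least $t\ge0$ for which \eqref{eq:mp} holds. Then $\mathbb P(\zeta(v)>t)\le2e^{-t}$, so $\E e^{\zeta(v)/2}\le1+\int_0^\infty e^{-t/2}dt=3$. Define $Z_s:=\E_{v\sim Q_{0,s}}e^{\zeta(v)/2}$.

Fix $S$, $w$ and $s$, and put $k=\|w\|^2/(2s^2)$. Under $Q_{w,s}$, the variable $\varphi=\ln(dQ_{w,s}/dQ_{0,s})$ has mean $k$ and variance $2k$, so its $L^2$ norm is at most $k+1$. The variable $\eta=\zeta/2-\varphi-\ln Z_s$ satisfies $\E_{Q_{w,s}}e^\eta=1$. Since $\eta_+^2\le e^\eta$, the $L^2$ norm of $\eta_+$ is at most $1$. From $0\le\zeta/2\le\eta_++|\varphi|+\ln Z_s$ we get $\|\zeta\|_{L^2(Q_{w,s})}\le\Xi_s$. Now take $t=\zeta(v)$ in \eqref{eq:mp}, integrate against $Q_{w,s}$, and apply Cauchy--Schwarz to both terms. \Endproof

\begin{prop}[Local bound for the Jensen gap]\label{prop:jensen}
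Under the hypotheses of Theorem~\ref{thm:local}, with probability at least $1-\delta/2$, every $w\in\R^m$ satisfies
\[
\Omega(w)\le\sigma^2\kappa_{S,\sigma}(w)\sqrt{2\Gamma}+7\sigma^2\bar B(w)\,\Gamma\ln(e+1/\Gamma).
\]
\end{prop}

\Proof Where the Hessian exists, Taylor's formula and polynomial growth give $\jen_s/s^2\to-\Delta f/2$ as $s\to0$. Hence $g:=-\Delta f$ satisfies $|g|\le2B$. By \eqref{eq:heat},
\[
\Omega(w)=\int_0^\sigma s\,\E_u(g_D-g_S)(w+su)\,ds.
\]
Apply Lemma~\ref{lem:bernstein} with $b=2B$. By Markov's inequality, $2\sigma^{-2}\int_0^\sigma sZ_s\,ds\le6/\delta$ with probability at least $1-\delta/2$. This event does not depend on $w$. On it, concavity of the logarithm gives
\begin{equation}\label{eq:Z}
\int_0^\sigma s\,(2\ln Z_s+4)\,ds\le\frac{\sigma^2}2\big(2\ln(6/\delta)+4\big).
\end{equation}
Split the integral for $\Omega(w)$ at $s_0=\sigma\min(1,\sqrt\Gamma)$. Since $g_D-g_S\le4B$, the range $s\le s_0$ contributes at most $2\sigma^2\bar B(w)\Gamma$.

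For $s>s_0$ we use the lemma. We have $\int_0^\sigma\E_u\var_Sg(w+su)\,ds\le\sigma\kappa_{S,\sigma}(w)^2$, and \eqref{eq:Z} gives $\int_0^\sigma s^2\Xi_s\,ds\le\sigma^3(n-1)\Gamma$. By Cauchy--Schwarz, the first term of the lemma contributes at most $\sigma^2\kappa_{S,\sigma}(w)\sqrt{2\Gamma}$. By \eqref{eq:Z} again, the second contributes at most
\[
\frac{28\bar B(w)}{3(n-1)}\Big(\|w\|^2\ln\frac\sigma{s_0}+\frac{\sigma^2}2\big(2\ln(6/\delta)+4\big)\Big)
\le\frac{14}3\sigma^2\bar B(w)\,\Gamma\ln(e+1/\Gamma).
\]
The result follows because $2+14/3\le7$. \Endproof

\section{Local Rademacher complexity from two noisy copies of the weights}
\label{sec:rad}

In this section the sample is fixed, $\varepsilon$ is uniform on $\{\pm1\}^n$, and $W=W(\varepsilon)$ is any function with $\|W\|\le R$. With independent standard Gaussian vectors $u,u'$, also independent of $\varepsilon$, put
\[
Y_t=W+\sqrt t\,u,\qquad Y_t'=W+\sqrt t\,u',\qquad\mathcal I(t):=I(Y_t;Y_t'),
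\]
where $I$ denotes mutual information. The usual bound $I(\varepsilon;Y_t)\le R^2/(2t)$ is not integrable in $t$. The key fact is that $\mathcal I$ is integrable.

\begin{lem}\label{lem:replica}
Let $g:\R^m\to\R^n$ satisfy $\E\|g(Y_t)\|^2<\infty$. Then
\begin{enumerate}
\item[(i)] $\E\langle\varepsilon,g(Y_t)\rangle\le R\sqrt{\E\|g(Y_t)\|^2/t}$;
\item[(ii)] $\E\langle\varepsilon,g(Y_t)\rangle\le\sqrt{2\,\mathcal I(t)\,\E\|g(Y_t)\|^2}+R\sqrt{\E\|g(Y_t)-g(Y_t')\|^2/t}$;
\item[(iii)] $\int_0^\infty\mathcal I(t)\,dt\le R^2\ln2$.
\end{enumerate}
\end{lem}

\Proof We have $\ln\E e^{\langle z,\varepsilon\rangle}\le\|z\|^2/2$ for all $z$. By the Donsker--Varadhan inequality, a law on $\{\pm1\}^n$ with mean $z$ therefore has divergence at least $\|z\|^2/2$ from the uniform law. Applied to conditional laws, this gives the standard estimate
\begin{equation}\label{eq:info}
\E\big\|\E[\varepsilon\mid Z]\big\|^2\le2I(\varepsilon;Z)\qquad\text{for any random variable }Z.
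\end{equation}
Let $\iota(t):=I(W;Y_t)=I(\varepsilon;Y_t)$. Then $\iota(t)\le n\ln2$ and $\iota(t)\le\E\,\KL(Q_{W,\sqrt t}\|Q_{0,\sqrt t})\le R^2/(2t)$. So $\mu:=\E[\varepsilon\mid Y_t]$ satisfies $\E\|\mu\|^2\le R^2/t$, and (i) follows by Cauchy--Schwarz.

For (ii), write
\[
\E\langle\varepsilon,g(Y_t)\rangle=\E\langle\mu,g(Y_t')\rangle+\E\langle\mu,g(Y_t)-g(Y_t')\rangle.
\]
Cauchy--Schwarz bounds the last term. Given $(Y_t,Y_t')$, draw $\tilde\varepsilon$ from the conditional law of $\varepsilon$ given $Y_t$ alone. Then $\tilde\varepsilon$ is uniform, and $\E\langle\mu,g(Y_t')\rangle=\E\langle\tilde\varepsilon,g(Y_t')\rangle$. Data processing gives $I(\tilde\varepsilon;Y_t')\le\mathcal I(t)$. Apply \eqref{eq:info} to the pair $(\tilde\varepsilon,Y_t')$, and then Cauchy--Schwarz.

For (iii), note that $Y_t$ and $Y_t'$ are independent given $W$. Their average is sufficient for $W$ and has noise variance $t/2$. Hence
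\[
\mathcal I(t)=I(W;Y_t)+I(W;Y_t')-I(W;Y_t,Y_t')=2\iota(t)-\iota(t/2).
\]
As $\iota$ is bounded, $\int_0^T\mathcal I=2\int_0^T\iota-2\int_0^{T/2}\iota=2\int_{T/2}^T\iota\le R^2\ln2$ for every $T>0$. \Endproof

Part (i) already gives an alternative to \citet[Corollary~7.6]{lcg}.

\begin{prop}[Rademacher complexity of the Jensen gap class]\label{prop:dropin}
Suppose that each $f(\cdot,\xi_i)$ satisfies the conditions of \eqref{eq:heat}. Then
\[
\frac1n\E_\varepsilon\sup_{\|w\|\le R}\sum_{i=1}^n\varepsilon_i\jen_\sigma(w,\xi_i)\le\frac{R\sigma}{\sqrt n}\sup_{\|w\|\le R}\kappa_{S,\sigma}(w).
\]
\end{prop}

\Proof Let $W(\varepsilon)$ attain the supremum. By \eqref{eq:heat}, Lemma~\ref{lem:replica}(i) and Cauchy--Schwarz,
\[
\E\sum_i\varepsilon_i\jen_\sigma(W,\xi_i)\le R\int_0^\sigma\Big(\E\sum_i\Delta f(W+su,\xi_i)^2\Big)^{1/2}ds\le R\sigma\sqrt{n\,\E\kappa_{S,\sigma}(W)^2}.
\]
\Endproof

Using this in place of their Corollary~7.6 gives \eqref{eq:source} with $\sup_\Theta\kappa_{S,\sigma}$ instead of $c\sqrt{\beta^2J_{S,\sigma}+\ell^2H_{S,\sigma}}$, under their single-scale Jensen gap hypothesis and without majorants.

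To use part (ii), we need the gradient to be small where the loss is small. The next lemma derives this from the Laplacian alone, with a constant independent of $m$.

\begin{lem}\label{lem:self}
Let $g:\R^m\to[0,\infty)$ be smooth and bounded, with bounded derivatives of each order. If $|\Delta g|\le1$, then $\|\nabla g\|\le7\sqrt g$.
\end{lem}

\Proof By adding a positive constant and later letting it tend to $0$, we may assume that $N:=\sup\|\nabla g\|/\sqrt g$ is finite and that $g>0$. Fix $w$ and a unit vector $z$. Put $t=g(w)$, $v=w+\sqrt t\,u$ and $Z=\langle u,z\rangle$. By \eqref{eq:heat}, $\E g(v)\le3t/2$.

For bounded $\phi$, we have $\partial_zP_s\phi(w)=s^{-1/2}\E[\phi(w+\sqrt s\,u)Z]$. Differentiating $g-P_tg=-\frac12\int_0^tP_s\Delta g\,ds$ with $t$ held fixed therefore gives
\[
\partial_zg(w)\le\E\,\partial_zg(v)+\sqrt t.
\]
Gaussian integration by parts and $g\ge0$ give
\[
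\sqrt t\;\E\big[(1-Z/2)\,\partial_zg(v)\big]=\E\big[\big(1-\tfrac12(Z-1)^2\big)g(v)\big]\le3t/2.
\]
Also, $\E[Z\,\partial_zg(v)]\le N\sqrt{\E g(v)}\le N\sqrt{3t/2}$. Combining the three inequalities and dividing by $\sqrt t$,
\[
\frac{\partial_zg(w)}{\sqrt{g(w)}}\le\frac52+\frac N2\sqrt{\frac32}\le\frac52+\frac58N.
\]
Taking the supremum over $w$ and $z$ yields $N\le20/3$. \Endproof

We can now prove the estimate used in Theorem~\ref{thm:optimal}.

\begin{prop}[Local Rademacher complexity]\label{prop:localrad}
Under the hypotheses of Theorem~\ref{thm:optimal}, let $R>0$ and $r\in(0,1]$. Every nonempty $\mathcal A\subseteq\{w:\|w\|\le R,\ L_S(w)\le r\}$ satisfies
\[
\Rad_S(\mathcal A)\le c\,R\sqrt{\frac{B\,r\ln(e/r)}n}.
\]
\end{prop}

\Proof Rescaling $w$, we may assume $B=1/2$. The function $P_\eta f$ satisfies the same hypotheses and is within $\eta/2$ of $f$. Letting $\eta\to0$ at the end, we may therefore assume that $f$ is smooth with bounded derivatives. Then $|\Delta f|\le1$, and $\|\nabla f\|^2\le49f$ by Lemma~\ref{lem:self}. Put $q=98\ln(e/r)$. In the first three steps, $\xi$ is fixed and omitted.

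\smallskip\noindent\emph{Step 1: a truncated heat identity.}
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $F_t=f\,\chi(f/(qt))$. Then $|F_t-f|\le2qt$, and $F_{1/q}=0$ because $f\le1$. Integrating $\partial_t(P_tF_t)=P_t(\partial_tF_t+\frac12\Delta F_t)$ gives
\begin{equation}\label{eq:rep}
f=\int_0^{1/q}P_tg_t\,dt,\qquad g_t:=q\,\phi\Big(\frac f{qt}\Big)-\frac12\Delta F_t,\qquad\phi(z):=z^2\chi'(z).
\end{equation}

\noindent\emph{Step 2: size and variance of $g_t$.}
With $\theta(z)=z\chi(z)$, we have
\[
\Delta F_t=\theta'\Big(\frac f{qt}\Big)\Delta f+\theta''\Big(\frac f{qt}\Big)\frac{\|\nabla f\|^2}{qt},
\qquad
\nabla\Big[q\,\phi\Big(\frac f{qt}\Big)\Big]=\phi'\Big(\frac f{qt}\Big)\frac{\nabla f}t.
\]
The function $\theta'$ is bounded and vanishes on $(-\infty,1]$. The functions $\theta''$ and $\phi$ are supported in $[1,2]$, and $f\le2qt$ implies $\|\nabla f\|^2\le98qt$. So $|\Delta F_t|\le c\,\mathbf 1\{f\ge qt\}$, and the squared norm of the displayed gradient is at most $(cq/t)\mathbf 1\{f\ge qt\}$. Let $p(t,w):=\mathbb P_u(f(w+\sqrt t\,u)\ge qt)$. Applying the Gaussian Poincar\'e inequality to the first summand of $g_t$, we obtain
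\begin{equation}\label{eq:moments}
\E_u\,g_t(w+\sqrt t\,u)^2\le c\,q^2p(t,w),\qquad\var_u\,g_t(w+\sqrt t\,u)\le c\,q\,p(t,w).
\end{equation}

\noindent\emph{Step 3: the integral of $p$.}
Suppose that $f(w)\le qt/8$. Since $q\ge4$,
\[
\E_u\sqrt{f(w+\sqrt t\,u)}\le\sqrt{f(w)+t/2}\le\sqrt{qt}/2.
\]
The function $\sqrt f$ is $\frac72$-Lipschitz, so Gaussian concentration gives $p(t,w)\le e^{-q/98}\le r$. Hence $p(t,w)\le\mathbf 1\{f(w)>qt/8\}+r$ for all $w$, and
\begin{equation}\label{eq:p}
\int_0^{1/q}q\,p(t,w)\,dt\le8f(w)+r.
\end{equation}

\noindent\emph{Step 4: integration over noise levels.}
Let $W(\varepsilon)$ take values in $\mathcal A$, and let $\bar p(t):=\frac1n\sum_i\mathbb P(f(Y_t,\xi_i)\ge qt)$. By \eqref{eq:p} and $L_S(W)\le r$, we have $\int_0^{1/q}q\bar p\le9r$. Apply Lemma~\ref{lem:replica}(ii) to the vector $(g_t(\cdot,\xi_i))_{i\le n}$. Given $W$, the mean squared difference between the two copies is twice the variance. So \eqref{eq:rep} and \eqref{eq:moments} give
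\[
\E\sum_i\varepsilon_if(W,\xi_i)\le c\sqrt n\int_0^{1/q}q\sqrt{\mathcal I(t)\bar p(t)}\,dt+cR\sqrt n\int_0^{1/q}\sqrt{q\bar p(t)/t}\,dt.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:replica}(iii), the first integral is at most $3R\sqrt{qr}$. In the second, use $\bar p\le1$ on $(0,r/q]$ and Cauchy--Schwarz on $[r/q,1/q]$. This bounds it by $2\sqrt r+3\sqrt{r\ln(1/r)}$. The total is at most $cR\sqrt{nr\ln(e/r)}$. Taking the supremum over the functions $W$ and dividing by $n$ completes the proof. \Endproof

\section{Lower bounds and comparisons}
\label{sec:compare}

Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\|x\|\le1$ and $y=\pm1$, the loss $f(w,\xi)=\psi(y\langle w,x\rangle)$ satisfies the hypotheses of Theorem~\ref{thm:optimal} with $B=\frac12\sup|\psi''|$. Let $L_S^\gamma(w)$ be the fraction of the sample with $y\langle w,x\rangle\le\gamma$. Then
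\begin{equation}\label{eq:sandwich}
L_D^{0\text{-}1}(w)\le L_D(w/\gamma),\qquad L_S(w/\gamma)\le L_S^\gamma(w).
\end{equation}
Evaluating \eqref{eq:optimal} at $w/\gamma$ thus recovers the margin bound of \citet{ls} as a special case. The same loss shows that our rate is optimal.

\begin{prop}[Optimality of Theorem~\ref{thm:optimal}]\label{prop:tight}
Let $R$ exceed a suitable absolute constant, and let $n\ge R^{2.002}$ and $r\in[0,1/2]$. For the loss above, there is a distribution such that, with constant probability, some $w$ satisfies $\|w\|\le R$, $L_S(w)\le r$ and
\[
L_D(w)-L_S(w)\ge c\sqrt{\frac{rR^2\ln(e/r)}n}+c\,\frac{R^2\ln n}n.
\]
\end{prop}

\Proof Put $\gamma=1/R$. In this range of parameters, Theorem~4 of \citet{gkl} provides a distribution with $\|x\|\le1$ and the following property. With constant probability, some $w$ with $\|w\|\le1$ has $L_S^\gamma(w)\le r$, while $L_D^{0\text{-}1}(w)-L_S^\gamma(w)$ is at least the stated right-hand side. By \eqref{eq:sandwich}, the vector $w/\gamma$ has the required properties. \Endproof

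We next justify the form of the local bound. The construction hides subsets of the domain in a packing of the ball, an idea taken from \citet{feldman}.

\begin{prop}\label{prop:necessary}
Each of the following changes makes Theorem~\ref{thm:local} false, even if all its complexity terms are multiplied by an arbitrary absolute constant:
\begin{enumerate}
\item[(i)] replacing $\kappa_{S,\sigma}^2$ by $\beta^2J^{\rm loc}+\ell^2H^{\rm loc}$, with $\|H_{i,k}\|_F^2$ in place of $(\tr H_{i,k})^2$;
\item[(ii)] deleting the term in $\bar B$.
\end{enumerate}
\end{prop}

\Proof Let $D$ be uniform on $X=\{1,\dots,m\}$, with a single label. Take $C=1$, $L(z)=\sin^2(\pi z/2)$ and $\delta=1/4$. By a volume argument, the unit ball of $\R^m$ contains $2^m$ points $w_A$, indexed by $A\subseteq X$, at mutual distance at least $1/2$. For $0<\rho\le1/5$, define
\[
h_w(x)=\sum_{A\ni x}\psi\big(\|w-w_A\|^2/\rho^2\big).
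\]
The summands have disjoint supports. Thus $h\in[0,1]$, $\|\nabla h\|\le c/\rho$ and $\|\nabla^2h\|_2\le c/\rho^2$. The hypotheses of the theorem hold with $a=1$ and $B=cm/\rho^2$. Moreover, $f(w_A,x)=\mathbf 1\{x\in A\}$.

For (i), take $\rho=1/5$ and $\sigma=m^{-1/4}$, and let $n\to\infty$ with $m$ fixed. The modified $\kappa_{S,\sigma}$ is at most $c\sqrt m$. The modified theorem would therefore bound
\[
T:=\sqrt n\,\max_A(L_D-L_S)(w_A)
\]
by $cm^{1/4}+o(1)$ with probability at least $3/4$. However, $T=\frac{\sqrt n}2\sum_x|\hat p_x-1/m|$, where $\hat p_x$ is the empirical frequency of $x$. Its mean tends to $\sqrt{(m-1)/(2\pi)}$, and its variance is at most $1/2$ by the Efron--Stein inequality. For large $m$, this contradicts Chebyshev's inequality.

For (ii), take $m=2n>4$ and $\sigma=1$, and let $A$ be the set of points absent from $S$. Then $L_S(w_A)=0$ and $L_D(w_A)\ge1/2$. For each sample point $x_i$, the function $\Delta f(\cdot,x_i)$ is bounded by $cm/\rho^2$. It is supported on at most $2^m$ balls of radius $\rho$, each at distance at least $3/10$ from $w_A$. On these balls the density of $Q_{w_A,s}$ is bounded uniformly in $s$. Hence $\kappa_{S,1}(w_A)^2\le c_m\rho^{m-4}$, where $c_m$ depends only on $m$. This is at most $1$ for small $\rho$. The modified theorem would give $1/2\le c/\sqrt n$, which fails for large $n$. \Endproof

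Finally, we compare the two flatness terms on the single hidden layer erf (SHEL) networks for which \citet{lcg} evaluate their bound.

\begin{prop}[SHEL networks]\label{prop:shel}
Let $h_w(x)=V\erf(U\bar x)$, where $\bar x=x/(\sqrt2\|x\|)$, $U\in\R^{K\times d}$, $V\in\R^{C\times K}$ and $w=(U,V)$. For every sample and every $\sigma\le1$,
\[
\kappa_{S,\sigma}(w)\le c_C(\beta+\ell)(\|w\|^2+K\sigma^2),\qquad J_{S,\sigma}\ge c\,KR^2(R^2+K\sigma^2),
\]
where $c_C$ depends only on $C$. The second inequality holds for every admissible choice of the $G_i$ in \eqref{eq:majorant}.
\end{prop}

\Proof We have $|\erf'|\le c$ and $|\erf(t)|+|\erf''(t)|\le c|t|$. Hence $\|\nabla_wh\|_F^2$ and $\|\Delta_wh\|=\frac12\|V\erf''(U\bar x)\|$ are both at most $cC(\|U\bar x\|^2+\|V\|_F^2)$. Under $Q_{w,s}$ with $s\le\sigma$, the vector $Z=(U\bar x,V)$ is Gaussian and $\E\|Z\|^2\le\|w\|^2+(C+1)K\sigma^2$. Since $\E\|Z\|^4\le3(\E\|Z\|^2)^2$, Lemma~\ref{lem:laplacian} gives the first inequality.

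For the second, consider the point of $\Theta$ with $U=0$ and $V=Re_1e_j^\top$. The derivative of $h(x_i)$ in the unit $U$-direction $e_jx_i^\top/\|x_i\|$ has squared norm $2R^2/\pi$. As $j$ varies, these $K$ directions are orthonormal, so $\tr G_i\ge2KR^2/\pi$. At the same point, the perturbed hidden units are independent and centered, with variance at least $c\sigma^2$. By Jensen's inequality,
\[
A_{i,\sigma}\ge\sigma^{-2}\E\|h_{w+\sigma u}(x_i)-h_w(x_i)\|^2\ge c(R^2+CK\sigma^2).
\]
\Endproof

For a fixed loss with $\beta>0$ and fixed $C$, the flatness term in \eqref{eq:source} is therefore at least a constant times $\min(\sqrt K,R/\sigma)\,\kappa_{S,\sigma}(w)$, at every $w\in\Theta$.

\section{Conclusion}

The Jensen gap is an integral of Gibbs averages, and PAC-Bayes bounds apply to each of them. This gives guarantees for deterministic predictors in terms of flatness measured around the learned weights. For bounded losses, the same representation, combined with the information shared by two noisy copies of the weights, gives the optimal worst-case rate in terms of $B\|w\|^2$.

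Two questions remain. The last term of Theorem~\ref{thm:local} cannot be deleted, but we do not know whether its logarithm is needed. We have also not tracked the constant in Theorem~\ref{thm:optimal}, and a small explicit value would be needed for numerical certificates.

\end{document}
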